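# Identifiable Markov Switching Models with Exponential Family Noise: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series whose mechanisms change over time are often described by a *Markov Switching Model* (MSM), in which a discrete latent regime selects the mechanism at each step. Hulsman, Balsells-Rodas and Magliacane (2026) state that such models are identifiable under nonlinear lagged and instantaneous effects and exponential family noise. We give a short, self-contained proof. Once the past is fixed, the regime densities are exponentials of polynomials times a common factor, and comparing their growth along one ray shows that they are linearly independent. Fubini's theorem then removes one time step at a time. The argument covers any number of lags and leaves several of the original hypotheses unused. One hypothesis, on the transformed base measure, must include the Jacobian determinant, as it does in the original proof. We show by example that the theorem is false otherwise.

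## 1 Introduction

Economic, climatic and physiological systems often alternate between a few modes of behaviour. MSMs (Hamilton, 1989) represent these modes by latent *regimes*. Fitted regimes can be interpreted only if the law of the observations determines them, that is, if the model is *identifiable*.

An MSM is a finite mixture over regime paths, so identifiability follows from linear independence of the path densities. The apparent difficulty is that consecutive factors of a path density share a variable. Balsells-Rodas et al. (2024; 2026a) developed a theory of such overlapping products and applied it to Gaussian transitions.

Hulsman et al. (2026, Thm. 3.5) treat structural causal models (SCMs) with instantaneous effects and exponential family noise. Their proof rests on the theory of overlapping products, the mixture theorems of Barndorff-Nielsen (1965) and Yakowitz and Spragins (1968), and uniqueness of triangular transport. They check the hypotheses of these results with the open mapping theorem and the real-analytic inverse function theorem.

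We use instead that the *last* observation appears in only one factor. With all earlier observations held fixed, a linear relation between path densities becomes a linear relation between one-step densities. Different values of the past are never compared, so no regularity in the past is needed.

Our contributions are the following.

- We prove the theorem from two elementary lemmas, both proved here, and an induction on time (Sec. 3.1, App. B.1–B.3). Beyond basic measure theory, we quote only that a non-zero analytic function has a null zero set.
- We show that the Jacobian cannot be left out of the base measure condition (Sec. 3.2).

## 2 Background

The observations $\mathbf X_0,\dots,\mathbf X_T$ take values in $\mathcal X\subseteq\mathbb R^D$. The regimes $R_0,\dots,R_T$ take values in a $K$-element subset $\mathcal A_K$ of a countable index set $\mathcal A$. Within one transition, we write $\mathbf x$ for $\mathbf x_{t-1}$ and $\mathbf y$ for $\mathbf x_t$. All functions are measurable. Null sets and "a.e." refer to Lebesgue measure, and invertibility and linear independence are understood up to null sets.

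### 2.1 Regime-Switching SCMs

**Structural Equations.** Each $a\in\mathcal A$ indexes an initial and a transition system of acyclic structural equations. Substituting instantaneous parents in topological order expresses the observations as functions of the past and the noise:
$$
\mathbf X_0=\Phi^0_{R_0}(\boldsymbol\epsilon_0),\qquad \mathbf X_t=\Phi_{R_t}(\mathbf X_{t-1},\boldsymbol\epsilon_t),\quad 1\le t\le T. \tag{1}
$$
We abbreviate $\Phi_{a,\mathbf x}=\Phi_a(\mathbf x,\cdot)$. The maps do not depend on $t$ (*conditional causal stationarity*), and the regime is the only latent confounder (*conditional causal sufficiency*). The noises are i.i.d. and independent of $\mathbf R_{0:T}$, whose law is arbitrary.

**Exponential Families.** On its support $\mathcal X_\epsilon\subseteq\mathbb R^D$, the noise has density
$$
p_{\boldsymbol\eta}(\boldsymbol\epsilon)=h(\boldsymbol\epsilon)\exp\big(\boldsymbol\eta\cdot\boldsymbol\tau(\boldsymbol\epsilon)-A(\boldsymbol\eta)\big), \tag{2}
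$$
with base measure $h$, sufficient statistic $\boldsymbol\tau$ and natural parameter $\boldsymbol\eta\in\mathbb R^P$.

### 2.2 Markov Switching Models

A choice of $\mathcal A_K$ and of a regime prior $p(\mathbf r_{0:T})$ gives the MSM
$$
p(\mathbf x_{0:T})=\sum_{\mathbf r_{0:T}}p(\mathbf r_{0:T})\,p(\mathbf x_{0:T}\mid\mathbf r_{0:T}),\qquad
p(\mathbf x_{0:T}\mid\mathbf r_{0:T})=p(\mathbf x_0\mid r_0)\prod_{t=1}^Tp(\mathbf x_t\mid\mathbf x_{t-1},r_t). \tag{3}
$$
As usual for mixtures, $\mathcal A_K$ lists only regimes that occur with positive probability at some time. Individual paths may have probability zero.

**Definition 2.1 (Identifiability up to Permutation).** The MSMs (3) are *identifiable up to permutation* if the following holds whenever two of them, with regime sets $\mathcal A_K,\mathcal A'_{K'}\subset\mathcal A$, have the same density a.e. We have $K=K'$, and a single bijection $\phi:\mathcal A_K\to\mathcal A'_{K'}$ matches their

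1. initial regime probabilities $p(r_0)$;
2. regime transition probabilities $p(r_t\mid\mathbf r_{0:t-1})$, on histories of positive probability;
3. initial densities $p(\mathbf x_0\mid r_0)$, a.e.;
4. transition densities $p(\mathbf x_t\mid\mathbf x_{t-1},r_t)$, a.e.

## 3 Identifiability Theory

### 3.1 Exponential Family MSMs

We keep the numbering and labels of Hulsman et al. (2026). Their structural map $\mathbf f_a$, viewed as a function of $(\mathbf x_{t-1},\boldsymbol\epsilon_t)$, is our $\Phi_a$. Each condition on $\Phi_a$ is also imposed on $\Phi^0_a$, with the argument $\mathbf x$ deleted.

**Assumption 3.1 (Noise).** The family (2) is minimal and regular, and:

- *(a1)* $\boldsymbol\tau$ is real-analytic a.e.;
- *(a2)* the image of $\{h>0\}$ under $\boldsymbol\tau$ has non-empty interior.

**Assumption 3.2 (Mechanisms).** For all $a,a'\in\mathcal A$:

- *(b1)* $\Phi_a=\Phi_{a'}$ a.e. implies $a=a'$;
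- *(b2)* for a.e. $\mathbf x$, the map $\Phi_{a,\mathbf x}:\mathcal X_\epsilon\to\mathcal X$ is a diffeomorphism, after removing null sets from both spaces;
- *(b3)* $\Phi_a$ is jointly real-analytic a.e.

The next assumption stops two mechanisms from producing the same law. Call a map $S$ *monotone triangular* if each coordinate $S_i(\boldsymbol\epsilon)$ depends only on $\epsilon_1,\dots,\epsilon_i$ and is strictly increasing in $\epsilon_i$.

**Assumption 3.3 (Symmetries).** One or both of the following hold:

- *(c1)* every invertible $U$ with $U(\boldsymbol\epsilon)\overset d=\boldsymbol\epsilon$ satisfies $U(\boldsymbol\epsilon)=\boldsymbol\epsilon$ a.s.;
- *(c2)* in one variable order shared by all regimes, $\Phi_{a,\mathbf x}$ is monotone triangular for a.e. $\mathbf x$.

Hulsman et al. express *(c2)* through a triangular Jacobian matrix with positive diagonal. We state it in the integrated, Knothe–Rosenblatt form in which they explain and use it.

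**Assumption 3.4 (Polynomial Structure).** For all $a,a'\in\mathcal A$ and a.e. $\mathbf x$:

- *(d1)* the image of the base measure under $\Phi_{a,\mathbf x}$ is a multiple $b_a(\mathbf x)>0$ of a common base measure $\widetilde h$, that is,
$$
h\big(\Phi_{a,\mathbf x}^{-1}(\mathbf y)\big)\,\big|\det J_{\Phi^{-1}_{a,\mathbf x}}(\mathbf y)\big|=b_a(\mathbf x)\,\widetilde h(\mathbf y)\quad\text{a.e.}; \tag{4}
$$
- *(d2)* for a common finite vector $\widetilde{\boldsymbol\tau}$ of distinct monomials, a common remainder $\mathcal R$ and matrices $\mathbf C_a(\mathbf x)$,
$$
\boldsymbol\tau\big(\Phi_{a,\mathbf x}^{-1}(\mathbf y)\big)=\mathbf C_a(\mathbf x)\,\widetilde{\boldsymbol\tau}(\mathbf y)+\mathcal R(\mathbf y)\quad\text{a.e.};
$$
- *(d3)* $\mathbf C_a(\mathbf x)=\mathbf C_{a'}(\mathbf x)$ implies $\Phi_a=\Phi_{a'}$ a.e.

The original assumption also requires that $\mathbf C_a(\mathbf x)$ have full row rank, and that $\|\mathcal R\|$ and a power of $\|\mathbf y\|$ be integrable against $\widetilde h$. We do not need these requirements.

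For example, standard Gaussian noise has constant $h$ and $\boldsymbol\tau(\boldsymbol\epsilon)=(\epsilon_1^2,\dots,\epsilon_D^2)$. Invertible maps $\Phi_{a,\mathbf x}(\boldsymbol\epsilon)=\mathbf m_a(\mathbf x)+\mathbf L_a(\mathbf x)\boldsymbol\epsilon$ then satisfy *(d1)* with constant $\widetilde h$, and *(d2)* with the monomials of degree at most two.

The main result is proved in App. B.3.

**Theorem 3.5 (Identifiable Regime-Switching SCMs).** *An acyclic regime-switching SCM with conditional causal stationarity, conditional causal sufficiency and Ass. 3.1–3.4 induces an MSM that is identifiable up to permutation. This remains true without Ass. 3.1 and (b3).*

### 3.2 The Jacobian in the Base Measure

Hulsman et al. print the left side of (4) as $h\circ\Phi_a^{-1}$. If $h$ denotes the base *measure*, this is the usual notation for an image measure, and it gives (4). If $h$ denotes its density, it is a composition of functions, with no Jacobian.

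Their proof uses the first reading. In their App. B.3, the change of variables formula is rewritten as an exponential family in $\widetilde{\boldsymbol\tau}$ with natural parameter $\mathbf C_a(\mathbf x)^\top\boldsymbol\eta$ and a common base measure. Given *(d2)*, that step is valid exactly when (4) holds for some $\widetilde h$ and $b_a$. Thm. 3.5 therefore loses no model for which this step is valid.

Under the second reading the statement is false, as we prove in App. B.5.

**Proposition 3.6 (Non-Identifiability without the Jacobian).** *Delete the determinant from (4). Then there is a family of regime-switching SCMs satisfying Ass. 3.1–3.4, including the rank and integrability requirements, in which a one-regime model and a two-regime model have the same observed law for every $T$.*

## 4 Related Work

**Identifiability in MSMs.** The theorem and its setting are due to Hulsman et al. (2026). So are the density formula in Step 1 of our proof and the use of Ass. 3.3 to separate regimes. The reduction to path densities follows Balsells-Rodas et al. (2024; 2026a). Their product theorem assumes continuity in the past and several local independence conditions. We replace it by Step 3, which needs only independence for almost every fixed past.

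Conditioning on the past is familiar for Gaussian switching autoregressions (Francq and Roussignol, 1998; Krishnamurthy and Rydén, 1998). Balsells-Rodas et al. (2026b) use it for Gaussian models with observation-dependent switching. They obtain one permutation for each past, align these by analyticity, and recover the switching law under further assumptions. Step 3 is closest to the coordinate-by-coordinate argument of Teicher (1967) for mixtures of product measures, which Leroux (1992) applied to hidden Markov models.

**Finite Mixtures.** Lem. B.2 is known; Beppu et al. (2022, Lem. 1) give a version with rational function coefficients. Our proof uses the dominant-term argument of Teicher (1963) and the restriction to a line of Yakowitz and Spragins (1968). It replaces the criterion of Barndorff-Nielsen (1965), whose open image condition fails for monomial statistics such as $(y,y^2)$.

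**Triangular Transport.** Lem. B.1 is the standard uniqueness property of the maps of Rosenblatt (1952) and Knothe (1957); see Bogachev et al. (2005).

## 5 Conclusion

Identifiability of these models comes down to linear independence of the one-step densities for almost every fixed past. Neither the overlap between time steps nor the number of lags calls for further theory.

Two limitations remain. The regimes may not respond to past observations, since the path weights must be constants. Also, (4) is a real restriction on nonlinear mechanisms, and Prop. 3.6 shows that some restriction on the Jacobian is unavoidable.

## A Background Theory

**Lemma A.1 (Mityagin, 2020).** *A real-analytic function on a connected open subset of $\mathbb R^n$ that vanishes on a set of positive measure vanishes identically.*

## B Proofs for Identifiability Theory

App. B.1–B.3 contain the whole proof of Thm. 3.5. App. B.4 records two variants, and App. B.5 gives the counterexample.

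### B.1 Monotone Triangular Maps

A map is monotone triangular exactly when, for any two distinct points, it preserves the first coordinate in which they differ and the sign of that difference. Hence inverses and compositions of such maps are monotone triangular.

**Lemma B.1.** *If $U$ is monotone triangular and $U(\boldsymbol\epsilon)\overset d=\boldsymbol\epsilon$, then $U(\boldsymbol\epsilon)=\boldsymbol\epsilon$ a.s.*

*Proof:* Suppose by induction that $U_j(\boldsymbol\epsilon)=\epsilon_j$ a.s. for all $j<i$. Then $(\boldsymbol\epsilon_{<i},U_i(\boldsymbol\epsilon))\overset d=(\boldsymbol\epsilon_{<i},\epsilon_i)$. So for each rational $c$, the events $\{U_i(\boldsymbol\epsilon)\le c\}$ and $\{\epsilon_i\le c\}$ have the same conditional probability given $\boldsymbol\epsilon_{<i}$. For fixed $\boldsymbol\epsilon_{<i}$, each event is an initial segment of the possible values of $\epsilon_i$, so one contains the other. They therefore coincide a.s. As this holds for every rational $c$, we get $U_i(\boldsymbol\epsilon)=\epsilon_i$ a.s. ∎

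### B.2 Exponentials of Polynomials

**Lemma B.2.** *Let $q_1,\dots,q_n$ be real polynomials on $\mathbb R^D$, no two of which differ by a constant. Then $e^{q_1},\dots,e^{q_n}$ are linearly independent on every set of positive measure.*

*Proof:* Suppose that a non-trivial combination $\sum_i\lambda_ie^{q_i}$ vanishes on such a set. By Lem. A.1 it vanishes on $\mathbb R^D$. After dropping zero terms and absorbing constants into the coefficients, we may assume that $\lambda_i\ne0$ and $q_i(\mathbf 0)=0$ for all $i$.

Choose $\mathbf v$ at which the non-zero polynomial $\prod_{i<j}(q_i-q_j)$ does not vanish. For $i\ne j$, the polynomial $s\mapsto q_i(s\mathbf v)-q_j(s\mathbf v)$ is zero at $s=0$ and non-zero at $s=1$, so it tends to $+\infty$ or $-\infty$ as $s\to\infty$. Let $k$ be the index for which $q_k(s\mathbf v)$ is eventually largest. Then
$$
0=\sum_i\lambda_i\,e^{q_i(s\mathbf v)-q_k(s\mathbf v)}\longrightarrow\lambda_k\ne0\qquad(s\to\infty),
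$$
a contradiction. ∎

### B.3 Identifiable Regime-Switching SCMs

**Theorem 3.5 (restated).** *For the model (1)–(2), conditions (b1), (b2) and Ass. 3.3–3.4 imply identifiability up to permutation.*

*Proof strategy:*

- Steps 1 and 2 give linear independence of the one-step densities for a.e. fixed past.
- Step 3 extends it to path densities.
- Step 4 compares the coefficients of two equal MSMs.

*Proof:* Take two MSMs with the same density a.e., and let $\mathcal B=\mathcal A_K\cup\mathcal A'_{K'}$, a finite set. In Steps 1 and 2, fix $\mathbf x$ outside the finitely many null sets excluded by the assumptions for regimes in $\mathcal B$.

**Step 1: One-step densities.** By *(b2)* we may change variables in (2). Inserting *(d1)* and *(d2)* gives, for a.e. $\mathbf y$,
$$
p(\mathbf y\mid\mathbf x,a)=H(\mathbf y)\,e^{q_a(\mathbf y)},
$$
where
$$
H(\mathbf y)=\widetilde h(\mathbf y)\,e^{\boldsymbol\eta\cdot\mathcal R(\mathbf y)},\qquad
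q_a(\mathbf y)=\boldsymbol\eta\cdot\mathbf C_a(\mathbf x)\widetilde{\boldsymbol\tau}(\mathbf y)+\log b_a(\mathbf x)-A(\boldsymbol\eta).
$$
Each $q_a$ is a polynomial in $\mathbf y$. The set $\{H>0\}$ has positive measure, because the density integrates to one.

**Step 2: One-step independence.** Suppose that $q_a-q_{a'}$ is constant. The two probability densities are then proportional, hence equal. So $U=\Phi_{a',\mathbf x}^{-1}\circ\Phi_{a,\mathbf x}$ satisfies $U(\boldsymbol\epsilon)\overset d=\boldsymbol\epsilon$. By *(c1)*, or by *(c2)* and Lem. B.1, we have $U(\boldsymbol\epsilon)=\boldsymbol\epsilon$ a.s.

This says that $\Phi_{a,\mathbf x}^{-1}$ and $\Phi_{a',\mathbf x}^{-1}$ agree a.s. at $\Phi_{a,\mathbf x}(\boldsymbol\epsilon)$, and hence a.e. on $\{H>0\}$. By *(d2)*, the polynomial vector $(\mathbf C_a(\mathbf x)-\mathbf C_{a'}(\mathbf x))\widetilde{\boldsymbol\tau}$ vanishes a.e. on that set, so its coefficients are zero. Now *(d3)* and *(b1)* give $a=a'$.

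Lem. B.2 therefore applies to $(q_a)_{a\in\mathcal B}$ on $\{H>0\}$, and shows that
$$
\text{for a.e. }\mathbf x,\text{ the functions }p(\cdot\mid\mathbf x,a),\ a\in\mathcal B,\text{ are linearly independent.} \tag{5}
$$
With $\mathbf x$ deleted, the same argument shows that the initial densities are linearly independent.

**Step 3: Path independence.** We show by induction on $t$ that the densities $p(\mathbf x_{0:t}\mid\mathbf r_{0:t})$, $\mathbf r_{0:t}\in\mathcal B^{t+1}$, are linearly independent. Step 2 settles $t=0$. For $t\ge1$, group a vanishing linear combination by its last regime:
$$
\sum_{a\in\mathcal B}\underbrace{\Big[\sum_{\mathbf r_{0:t-1}}\lambda_{\mathbf r_{0:t-1},a}\;p(\mathbf x_{0:t-1}\mid\mathbf r_{0:t-1})\Big]}_{g_a(\mathbf x_{0:t-1})}\;p(\mathbf x_t\mid\mathbf x_{t-1},a)=0\quad\text{a.e.}
$$
By Fubini's theorem, for a.e. $\mathbf x_{0:t-1}$ this identity holds for a.e. $\mathbf x_t$. The coefficients $g_a$ do not involve $\mathbf x_t$, so (5) gives $g_a=0$ a.e. for each $a$. By the induction hypothesis, every $\lambda_{\mathbf r_{0:t-1},a}$ is zero.

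**Step 4: Comparing coefficients.** Extend both regime priors by zero to $\mathcal B^{T+1}$ and subtract the two expansions (3). By Step 3,
$$
p(\mathbf r_{0:T})=p'(\mathbf r_{0:T})\qquad\text{for all }\mathbf r_{0:T}\in\mathcal B^{T+1}.
$$
The same regimes thus occur in both models, so $\mathcal A_K=\mathcal A'_{K'}$ and $K=K'$. Let $\phi$ match the regimes that are the same element of $\mathcal A$. Items 1 and 2 of Def. 2.1 follow by marginalising and conditioning the common prior. Items 3 and 4 hold because an element of $\mathcal A$ determines its initial and transition densities. ∎

### B.4 Variants

**An Arbitrary Number of Lags.** For maximum lag $L$, let $\mathbf x$ stand for $\mathbf x_{t-L:t-1}$, and treat the block $\mathbf x_{0:L-1}$ as the initial observation. Steps 1 and 2 hold $\mathbf x$ fixed, and Step 3 holds the entire past fixed, so the proof is unchanged.

**A Pointwise Version of *(d3)*.** One may weaken the conclusion of *(d3)* to $\Phi_{a,\mathbf x}=\Phi_{a',\mathbf x}$ a.e., for the given $\mathbf x$ only, provided that the maps in *(b3)* are analytic on a connected open domain $\mathcal X\times\mathcal X_\epsilon$. For $a\ne a'$, the set $\{\Phi_a=\Phi_{a'}\}$ is then null by *(b1)* and Lem. A.1. By Fubini's theorem, the weakened conclusion can hold only for a null set of $\mathbf x$, which we discard before Step 1.

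Piecewise analyticity would not suffice for this variant. With Gaussian noise, an even mixture of $x+\epsilon$ and $-x+\epsilon$ has the same transition law as an even mixture of $|x|+\epsilon$ and $-|x|+\epsilon$.

### B.5 Non-Identifiability without the Jacobian

*Proof of Prop. 3.6:* Let $D=1$, $\mathcal X_\epsilon=(1,e)$, $h=1$, $\tau(\epsilon)=\log\epsilon$ and $\eta=-1$. This family is minimal and regular, with natural parameter space $\mathbb R$, and it satisfies *(a1)* and *(a2)*. The noise density is $1/\epsilon$, so $\log\epsilon$ is uniform on $(0,1)$.

Let $\mathcal X=(0,1)$ and $\mathcal A=\mathbb Q\cap(-1,1)$, and define
$$
F_a(y)=y+a\,y(1-y),\qquad \Phi^0_a(\epsilon)=\Phi_a(x,\epsilon)=F_a^{-1}(\log\epsilon).
$$
We have $F_a(0)=0$, $F_a(1)=1$ and $F_a'>0$ on $[0,1]$. The maps $\Phi_{a,x}$ are therefore distinct analytic diffeomorphisms with positive derivative, and they do not depend on $x$. This gives *(b1)–(b3)* and *(c2)*.

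As a composition of functions, $h\circ\Phi_{a,x}^{-1}=1$. So *(d1)* without the determinant holds with $b_a=\widetilde h=1$. Next,
$$
\tau\big(\Phi_{a,x}^{-1}(y)\big)=F_a(y)=(1+a)\,y-a\,y^2.
$$
Thus *(d2)* holds with $\widetilde{\boldsymbol\tau}(y)=(y,y^2)^\top$, $\mathcal R=0$ and $\mathbf C_a=(1+a,\,-a)$. These matrices have full row rank, and they are distinct, which gives *(d3)*. The integrability requirements hold because $\mathcal X$ is bounded.

In regime $a$, an observation has distribution function $F_a$ regardless of the past, and
$$
\tfrac12F_{1/2}+\tfrac12F_{-1/2}=F_0.
$$
Hence the model with the single regime $0$ and the model with i.i.d. regimes uniform on $\{-\tfrac12,\tfrac12\}$ both produce i.i.d. uniform observations. The first has $K=1$ and the second has $K'=2$. ∎
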